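# How Much Can SGD Gain over Ridge Regression on a Graph? A Spectral Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Su and Wu (2025) asked how graph structure affects the relative performance of stochastic gradient descent (SGD) and Ridge regression in graph neural networks. We answer this question for linear graph networks with Gaussian features, trained on the dependent nodes of an arbitrary graph. Tuned multi-pass SGD never loses to tuned Ridge by more than an absolute constant. Our main theorem determines how much it can win. Over a class of feature covariances containing all power laws, the largest possible gain equals an explicit spectral invariant $\Phi(G)$, up to a factor $\log\Phi(G)$. For graph spectra $j^{-\beta}$ we find the exact order, with transitions at $\beta=1/4$ and $\beta=1/2$. The gain is of order $\sqrt n$ for flat spectra and is bounded when $\beta>1/2$. Thus Ridge can safely replace SGD when the graph spectrum decays quickly, which reverses the prescription suggested by an independent-sample analysis. The cause is that dependence between nodes makes SGD saturate as Ridge does. We also obtain matching risk bounds for Ridge on every graph, and show that stacking layers can erase the advantage of SGD.

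## 1. Introduction

A graph neural network (GNN) predicts the label of a node from features aggregated over its neighbourhood. Neighbourhoods overlap, so the training examples are dependent, and the graph determines the pattern of dependence. It is natural to expect that the best learning algorithm depends on this pattern.

Su and Wu (2025) made this expectation into a concrete comparison between SGD and Ridge. They treat aggregated features as fresh samples from a distribution whose covariance inherits the spectrum of the graph. On this basis they recommend SGD for power-law graphs and Ridge for regular graphs.

**Existing Gap.** That model leaves out the dependence. If raw node features are independent and centred with covariance $H$, every aggregated feature has covariance proportional to $H$, whatever the graph. The graph spectrum appears in the correlations *between* samples. The sharp finite-sample comparisons reviewed in Section 2 all assume independent samples, so they do not capture this effect. We therefore ask:

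> *Given a graph, by what factor can either algorithm outperform the other, and which property of the graph determines that factor?*

**Contribution.**

1. We derive excess risk profiles for an arbitrary graph matrix, with no degree, mixing or condition-number assumption (Theorems 4.1 and 4.2). They include a lower bound for SGD that holds for every step size and every number of passes.
2. We identify the largest possible advantage of SGD over Ridge as a spectral invariant $\Phi(G)$, up to a logarithm of the invariant (Theorem 4.3). This gives a necessary and sufficient condition on a family of graphs for Ridge to match SGD. For regular and power-law spectra we obtain the exact order (Corollary 4.4).
3. We show that a graph can make SGD saturate (Corollary 4.5), and we find the depth at which its advantage disappears (Proposition 4.6).

The results concern a linear readout, and SGD runs on a Poisson clock. Our upper bounds on its risk use small steps and several passes.

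## 2. Related Work

**Theoretical Understanding of GNNs.** Awasthi et al. (2021) study the convergence of gradient descent (GD) for GNNs. Keriven (2022) studies the effect of smoothing on Ridge in a latent-space model. Chen et al. (2026) analyze semi-supervised node regression, and list the implicit regularization of SGD under graph dependence as an open problem.

**Excess Risk of Learning Algorithms.** Ali et al. (2019) compare gradient flow with Ridge in fixed design and under an isotropic prior. For independent samples:

- Tsigler and Bartlett (2023) give sharp bounds for Ridge.
- Zou et al. (2021) show that Ridge can need nearly quadratically more samples than SGD. Our extremal problem adapts their pattern of one strong feature and many weak ones.
- Wu et al. (2025) prove that GD dominates Ridge at bounded signal-to-noise ratio.
- Kim et al. (2026) give tight bounds for GD. When $G=I$, the quantity $\kappa^2\omega$ in Theorem 4.1 has the form of their tail-regularization term.

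For Gaussian features, Theorem 4.1(a) removes both independence and the signal-to-noise condition from the dominance theorem. For correlated samples, Atanasov et al. (2024) compute the Ridge risk in the proportional limit. Our scales $\rho,\kappa$ are truncated versions of their two renormalized ridges. Passing from resolvents to other filters by Cauchy's formula is standard; see Cheng (2026). To our knowledge, no earlier work determines how dependence changes the gap between the two algorithms.

**Spectral Graph Theory.** Heavy-tailed degrees are known to produce heavy-tailed spectra (Chung et al., 2003). We need only an elementary interlacing version of this fact.

## 3. Preliminaries

**Notation.** We write $a\wedge b=\min(a,b)$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim,\gtrsim,\asymp$ depend only on the parameter $\delta$ below.

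**Graph.** The graph matrix $G$ is any fixed nonzero matrix with a row for each of $n$ labelled nodes and a column for each node. Let $K=GG^\top$, with eigenvalues $g_1\ge\dots\ge g_n\ge0$. For $\rho>0$ put
$$S_0(\rho)=\#\{j:g_j>\rho\},\qquad S_p(\rho)=\sum_{g_j\le\rho}(g_j/\rho)^p\quad(p=1,2).$$

**One-round Graph Neural Network.** The rows of the feature matrix $X$ are independent $N(0,H)$. The operator $H$ has finite trace and eigenvalues $h_1\ge h_2\ge\dots>0$, and we work in its eigenbasis. The aggregated features and labels are
$$A=GX,\qquad y=A\theta^*+\varepsilon .$$
The noise is independent of $X$, with mean zero and covariance $\sigma^2I$. We write $\mathbf m_v$ for row $v$ of $A$.

**Learning Problem.** The excess risk of an estimator is $\Delta(\hat\theta)=\mathbb E\|H^{1/2}(\hat\theta-\theta^*)\|^2$. Up to a factor common to all estimators, this is the excess squared loss on the same graph with fresh features.

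**Assumption 3.1.** $H$ is infinite-dimensional and $\sum_{i>m}h_i\ge\delta\,m h_m$ for all $m\ge1$, where $\delta\in(0,1/4]$ is fixed.

This excludes sudden drops in the *feature* spectrum. It holds for every power law $h_i=i^{-a}$ with $a>1$, for a suitable $\delta$. It places no restriction on the graph, the target or the noise level.

Let $M(\rho)=\sum_j g_j\wedge\rho$ and $T(\kappa)=\sum_i h_i\wedge\kappa$. Under Assumption 3.1, each $\lambda>0$ determines scales $\rho,\kappa,k$ through
$$\lambda=\kappa M(\rho)=\rho T(\kappa),\qquad k=M(\rho)/\rho=T(\kappa)/\kappa. \tag{1}$$
Indeed, $T(\kappa)/\kappa$ decreases strictly from $\infty$ to $0$. So $\kappa$ is a continuous nondecreasing function of $\rho$, and $\rho T(\kappa)$ increases from $0$ to $\infty$. In particular $\rho$ and $\kappa$ are nondecreasing in $\lambda$. We abbreviate $M=M(\rho)$, $T=T(\kappa)$, $\bar h_i=h_i\wedge\kappa$, and set
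$$V(\lambda)=\frac{\sum_i\bar h_i^2}{T^2}\sum_j\frac{g_j}{(g_j+\rho)^2}.$$

## 4. Main Results

**Result Overview.** We first bound the risk of each algorithm. We then compare the tuned algorithms through one invariant of the graph, and finally consider depth. All proofs are in the appendices.

### 4.1 Excess Risk Profile of Learning Algorithms

**SGD.** Start at $\theta_0=0$. At each arrival of a Poisson process of rate $n/\gamma$, draw a labelled node $v$ uniformly and update
$$\theta\leftarrow\theta-\gamma(\mathbf m_v^\top\theta-y_v)\mathbf m_v .$$
The output is the tail average $\theta_{\rm sgd}(t,\gamma)=\frac2t\int_{t/2}^t\theta_u\,du$. The horizon $t$ is deterministic, while the step size $\gamma>0$ may depend on $A$. The expected number of passes is $t/\gamma$.

**Theorem 4.1 (Excess Risk Profile of SGD).** Let $\lambda=1/t$.

(a) For every $G,H,\theta^*,\sigma$, without Assumption 3.1,
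$$\inf_\gamma\Delta(\theta_{\rm sgd}(t,\gamma))\le C\,\Delta(\theta_{\rm ridge}(\lambda)),$$
where $C$ is absolute and $\theta_{\rm ridge}$ is defined below.

(b) Under Assumption 3.1 there are $c_1,c_2,c_3\in(0,1/2]$, depending only on $\delta$, with the following property. Put
$$\mathcal I=\{i:h_i>c_1\kappa\},\qquad x=\kappa^{-2}\sum_{i\notin\mathcal I}h_i^2,\qquad s=S_2(c_2\rho),\qquad \omega=\frac{s^2+xs}{k^2}.$$
Then for every $\gamma$,
$$\Delta(\theta_{\rm sgd}(t,\gamma))\gtrsim\omega\,\kappa^2\sum_{i\in\mathcal I}\frac{\theta_i^{*2}}{h_i}+\sum_{i\notin\mathcal I}h_i\theta_i^{*2}+\sigma^2V(\lambda).$$
If $\sum_{g_j\le c_2\rho}g_j\le c_3M$, the bound also holds with $\omega$ replaced by $1$.

On the population loss, gradient flow reduces the bias in the head $\mathcal I$ exponentially fast. Part (b) says that on a graph a fraction $\omega$ of the Ridge head bias always remains.

**Ridge Regression.** Let $\theta_{\rm ridge}(\lambda)=(A^\top A+\lambda I)^{-1}A^\top y$.

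**Theorem 4.2 (Excess Risk Profile of Ridge).** Under Assumption 3.1, for every $G$ and $\lambda>0$,
$$\Delta(\theta_{\rm ridge}(\lambda))\asymp\sum_i\frac{\bar h_i^2}{h_i}\theta_i^{*2}+\sigma^2V(\lambda).$$

### 4.2 Graph Structure and Learning Performance

By Theorem 4.1(a), no graph gives Ridge more than a constant advantage. The advantage of SGD is
$$\mathrm{Adv}(G)=\sup_{H,\theta^*,\sigma}\ \frac{\inf_{\lambda>0}\Delta(\theta_{\rm ridge}(\lambda))}{\inf_{t,\gamma}\Delta(\theta_{\rm sgd}(t,\gamma))},$$
where $H$ satisfies Assumption 3.1, $\theta^*\ne0$ and $\sigma>0$. Define
$$\Phi(G)=\max\Big\{1,\ \sup_{\rho:\,S_0(\rho)\le S_1(\rho)}\frac{S_1(\rho)}{1+S_2(\rho)}\Big\}.$$

**Theorem 4.3 (Effect of Graph Structure).** For every graph matrix $G$,
$$\max\Big\{\frac{\Phi(G)}{\log(2\Phi(G))},\ \frac{\operatorname{tr}K}{\|K\|_F}\Big\}\ \lesssim\ \mathrm{Adv}(G)\ \lesssim\ \Phi(G).$$
In particular, on a family of graphs, tuned Ridge is within a constant of tuned SGD on all these problems if and only if $\Phi$ is bounded on the family.

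To interpret $\Phi$, view training as lowering the level $\rho$. The weak features have already fitted the $S_0$ graph modes above that level, and have fitted a fraction of about $g_j/\rho$ of each lower mode. In doing so they absorb signal that belongs to the strong features, and SGD undoes this error slowly. The ratio $S_2/S_1$ is the average fitted fraction. SGD can gain only at a level where it is small.

**Power-law vs. Regular Graph.** Let $\mu_j=\sqrt{g_j}$. Say that $G$ has *decay $\beta$* if $\mu_j\le C_0\mu_1j^{-\beta}$ for all $j$, and $\mu_j\ge\mu_1j^{-\beta}/C_0$ for $j\le n/C_0$. This includes the spectral model of Su and Wu.

**Corollary 4.4.** Let $n\ge2$. In (b)–(d) all nodes are labelled.

(a) If $G$ has decay $\beta$, then $\mathrm{Adv}(G)\asymp f_\beta(n)$, with constants depending also on $\beta,C_0$:

| $\beta$ | $[0,\frac14)$ | $\frac14$ | $(\frac14,\frac12)$ | $\frac12$ | $(\frac12,\infty)$ |
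|---|---|---|---|---|---|
| $f_\beta(n)$ | $\sqrt n$ | $\sqrt{n/\log n}$ | $n^{1-2\beta}$ | $\log n$ | $1$ |

(b) The Laplacian of any regular graph of positive degree has $\mathrm{Adv}\asymp\sqrt n$.

(c) Consider graphs of bounded chromatic number with sorted degrees $d_j\asymp(n/j)^{1/(\tau-1)}$. Their Laplacians have decay $1/(\tau-1)$. So $\mathrm{Adv}$ is bounded for $2<\tau<3$ and is of order $\log n$ for $\tau=3$.

(d) The normalized adjacency matrix with self-loops of any graph of average degree $\bar d$ satisfies $\sqrt n/(\bar d+1)\lesssim\mathrm{Adv}\lesssim\sqrt n$.

Choosing Ridge on a regular graph can therefore cost a factor $\sqrt n$, the most possible on any graph. Under fast spectral decay it costs only a constant. By (d), degree normalization restores the full advantage of SGD even on sparse power-law graphs. These statements concern the dependent model and are not formal counterexamples to the theorem of Su and Wu. They show that its prescription does not carry over.

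**Corollary 4.5 (Saturation of SGD).** Let $g_j=nj^{-2\beta}$ with $\beta>1/2$, and let $h_i=i^{-a}$ with $a>1$. Take $\theta^*=e_1$ and $\sigma=1$. Then tuned SGD and tuned Ridge both have risk of order $n^{-a/(a+\beta)}$.

This target satisfies source conditions of every order. With independent samples, GD and tail-averaged SGD keep improving as the order grows (Mücke et al., 2019; Wu et al., 2025). On this graph SGD stops at the Ridge rate, although regression on the first feature alone has risk $O(1/n)$.

### 4.3 Linear GNNs and Over-smoothing

An $L$-layer linear GNN replaces a symmetric graph matrix $G$ by $G^L$.

**Proposition 4.6 (Effect of Stacking GNN Layers).** If $G$ has decay $\beta>0$, then $\mathrm{Adv}(G^L)\asymp f_{L\beta}(n)$, with constants depending also on $L,\beta,C_0$. So the advantage is bounded in $n$ exactly when $L>1/(2\beta)$.

For any symmetric $G$ whose nonzero singular values have multiplicity at most $r$, we have $\mathrm{Adv}(G^L)\lesssim\sqrt r$ for all sufficiently large $L$.

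This is an algorithmic form of over-smoothing. A bounded number of layers can remove the polynomial benefit of implicit regularization, however well the target is aligned with the leading features.

## 5. Conclusion and Discussion

### 5.1 Conclusion

In the model studied here, the graph cannot reverse the ranking of tuned SGD and tuned Ridge by more than a constant. It does control the size of the gap, which ranges from $1$ to $\sqrt n$ and is measured by $\Phi(G)$.

### 5.2 Future Work

We do not know whether the logarithm in Theorem 4.3 is needed for some graphs. It is also open whether the upper bound holds without Assumption 3.1, and in particular for finite-dimensional features. Non-Gaussian features and nonlinear readouts are not covered by our proofs.

## Appendix A. Excess Risk of SGD

### A.1 Preliminary and Useful Lemmas

All moment orders $p$ below are bounded by an absolute constant. We use Gaussian hypercontractivity: the $L^p$ norms of a polynomial of bounded degree in Gaussian variables are equivalent. We also use the following consequence of Hölder's inequality:
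$$W\ge0,\quad \|W\|_{L^2}\lesssim\mathbb EW\quad\Longrightarrow\quad(\mathbb E\sqrt W)^2\gtrsim\mathbb EW. \tag{2}$$

Let $\Sigma=A^\top A$. For a function $\psi$ with $\psi(0)=1$, put
$$\theta_\psi=\Sigma^+(I-\psi(\Sigma))A^\top y,\qquad\Psi=H^{1/2}\psi(\Sigma)H^{1/2}.$$
Changing the sign of a column preserves the law of $A$. Cross terms in the bias therefore vanish, and
$$\Delta(\theta_\psi)=\sum_i\frac{\theta_i^{*2}}{h_i}\mathbb E\|\Psi e_i\|^2+\sigma^2\mathrm{Var}(\psi),\qquad \mathrm{Var}(\psi)=\mathbb E\operatorname{tr}\big[H\Sigma^+(I-\psi(\Sigma))^2\big]. \tag{3}$$
Ridge has $\psi(v)=\lambda/(\lambda+v)$. Its variance factor, written $\mathrm{Var}_\lambda$, is nonincreasing in $\lambda$.

Let $\psi_t(v)=\frac2t\int_{t/2}^te^{-uv}du$ and $\lambda=1/t$. From $e^{-tv}\le\psi_t(v)\le e^{-tv/2}$ we get
$$\psi_t(v)\le\frac{2\lambda}{\lambda+v},\qquad \tfrac14\mathrm{Var}_\lambda\le\mathrm{Var}(\psi_t)\le4\mathrm{Var}_\lambda. \tag{4}$$

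**Lemma A.1.** $\inf_\gamma\Delta(\theta_{\rm sgd}(t,\gamma))=\Delta(\theta_{\psi_t})$.

*Proof.* Condition on $A,y$. For every $\gamma$, the mean iterate solves $\bar\theta_u'=-A^\top(A\bar\theta_u-y)$. Its tail average is $\theta_{\psi_t}$, so Jensen's inequality gives "$\ge$".

Now take $\gamma=\eta/\max_v\|\mathbf m_v\|^2$ with $\eta\le1$. The generator of the jump process gives
$$\tfrac{d}{du}\mathbb E\|\theta_u\|^2\le-\tfrac12\mathbb E\|A\theta_u-y\|^2+2\|y\|^2,\qquad \tfrac{d}{du}\mathbb E\|\theta_u-\bar\theta_u\|^2\le\eta\,\mathbb E\|A\theta_u-y\|^2 .$$
Hence $\mathbb E\|\theta_u-\bar\theta_u\|^2\le4\eta t\|y\|^2$ for $u\le t$. Average over $A,y$ and let $\eta\to0$. ∎

Formula (3) depends only on the law of $\Sigma$. From now on we may therefore take $K$ diagonal and $A=K^{1/2}ZH^{1/2}$, where $Z$ has independent standard Gaussian entries.

**Lemma A.2.** Suppose Assumption 3.1 holds. Let $\alpha=1+1/\delta$, and let $\kappa_m$ solve $T(\kappa_m)=m\kappa_m$. Then for all $\kappa>0$ and $0<m\le m'$,
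$$\sum_{h_i\le\kappa}h_i\ge T(\kappa)/\alpha,\qquad\kappa_{m'}\le\kappa_m\le(m'/m)^\alpha\kappa_{m'},\qquad h_1\le\kappa_1 .$$

*Proof.* Let $r=\#\{i:h_i>\kappa\}$ and $U=\sum_{h_i\le\kappa}h_i$. The assumption gives $U\ge\delta r\kappa$, so $T=U+r\kappa\le\alpha U$. Almost everywhere, the derivative of $\log(T/\kappa)$ in $\log\kappa$ is $-U/T\le-1/\alpha$. Integrating gives the second claim. The third follows from $T(h_1)\ge h_1$. ∎

**Lemma A.3.** Let $W$ and $\Lambda$ be nonnegative diagonal operators of finite trace, with $W\preceq I$ and $\operatorname{tr}W\ge m$. Suppose $\sum_i(\Lambda_{ii}/r\wedge1)\le m/100$. Then, with probability at least $1-4e^{-cm}$,
$$\Lambda\preceq\tfrac{16}{m}\Lambda^{1/2}Z^\top WZ\Lambda^{1/2}+rI .$$

*Proof.* By truncation, it suffices to work in finite dimensions. We use Gordon's inequality in the form of Thrampoulidis et al. (2015). For $\xi,u$ ranging over compact sets, continuous $f$, and independent standard Gaussian vectors $\zeta,\zeta'$,
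$$\mathbb P\Big(\min_\xi\max_u u^\top Z\xi+f(\xi)<b\Big)\le2\,\mathbb P\Big(\min_\xi\max_u\|\xi\|\zeta^\top u+\|u\|\zeta'^\top\xi+f(\xi)\le b\Big).$$
Let $B=\Lambda(\Lambda+r)^{-1}$. Let $u$ and $\xi$ range over the images of the unit balls under $W^{1/2}$ and $B^{1/2}$. Take $f(\xi)=-\frac12\sqrt m\|\xi\|$ and $b=-\frac14\sqrt m$.

The event on the right is impossible when $\|W^{1/2}\zeta\|\ge\frac12\sqrt m$ and $\|B^{1/2}\zeta'\|<\frac14\sqrt m$. By Gaussian tail bounds, these two inequalities hold with probability at least $1-2e^{-cm}$.

Outside the event on the left, homogeneity gives, for every $\xi=\Lambda^{1/2}v$,
$$\|W^{1/2}Z\xi\|\ge\tfrac12\sqrt m\|\xi\|-\tfrac14\sqrt m\,(\|\xi\|^2+r\|v\|^2)^{1/2}.$$
Rearranging and squaring yields $\|W^{1/2}Z\xi\|^2\ge\frac m{16}(\|\xi\|^2-r\|v\|^2)$. ∎

**Resolvents.** Define
$$P(z)=zH^{1/2}(z+\Sigma)^{-1}H^{1/2},\qquad Q(z)=(z+AA^\top)^{-1}.$$
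An omitted argument means $z=\lambda$, so $P$ is the matrix $\Psi$ of Ridge. A superscript $(i)$ deletes column $i$, and $[j]$ deletes row $j$. Column $i$ of $A$ is $a_i=\sqrt{h_i}\,u_i$ with $u_i\sim N(0,K)$. Row $j$ is $r_j=\sqrt{g_j}H^{1/2}\zeta_j$, where $\zeta_j$ is row $j$ of $Z$. Put
$$b_i=a_i^\top Q^{(i)}a_i,\qquad\tilde b_j=r_j^\top(\lambda+\Sigma^{[j]})^{-1}r_j .$$
The Sherman–Morrison formula gives, for $i\ne l$,
$$P_{ii}=\frac{h_i}{1+b_i},\qquad\lambda Q_{jj}=\frac1{1+\tilde b_j},\qquad P_{il}(z)=-P_{ii}(z)P^{(i)}_{ll}(z)\,u_i^\top Q^{(il)}(z)u_l. \tag{5}$$

Let $\mathcal C=\{\lambda(1-|w|+\mathrm iw):w\in\mathbb R\}$. For $u\in[t/2,t]$,
$$H^{1/2}e^{-u\Sigma}H^{1/2}=\frac1{2\pi\mathrm i}\int_{\mathcal C}e^{uz}P(z)\frac{dz}z,\qquad|e^{uz}|\le e^{1-|w|/2}. \tag{6}$$
On $\mathcal C$ we have $|z+v|\ge(\lambda+v)/\sqrt2$ for all $v\ge0$. Writing $B=K^{1/2}QK^{1/2}$, it follows that
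$$|P_{ii}(z)|\le\sqrt2\,|z/\lambda|P_{ii},\qquad K^{1/2}Q(z)K^{1/2}=B^{1/2}OB^{1/2}\ \text{ for some }O\text{ with }\|O\|\le\sqrt2. \tag{7}$$

**Lemma A.4.** Under Assumption 3.1, for $z\in\mathcal C$ and $i\ne l$,
$$\|b_i\|_{L^p}\lesssim\frac{h_i}\kappa,\qquad\|P_{ii}\|_{L^p}\lesssim\bar h_i\lesssim\mathbb EP_{ii},\qquad\|\tilde b_j\|_{L^p}\lesssim\frac{g_j}\rho,\qquad\|\lambda Q_{jj}\|_{L^p}\lesssim\frac\rho{\rho+g_j},$$
$$\|P_{il}(z)\|_{L^p}\lesssim|z/\lambda|^2\frac{\bar h_i\bar h_l}{\sqrt{T\kappa}},\qquad\|P(z)e_i\|_{L^p}\lesssim|z/\lambda|^2\,\bar h_i .$$
The same bounds hold, with unchanged scales, after deleting at most one row and one column.

*Proof.* We claim that after deleting at most two rows and three columns,
$$P\preceq\Xi\,\kappa I,\qquad Q\preceq\Xi\,(\lambda+TK)^{-1},\qquad\text{for some random }\Xi\text{ with }\|\Xi\|_{L^p}\lesssim1. \tag{8}$$

*The bound on $P$.* Lemma A.2 gives $P\preceq h_1I\preceq\max(1,k)^\alpha\kappa I$, which suffices if $k\le4$. If $k>4$, apply Lemma A.3 with $W_{jj}=g_j/\rho\wedge1$, $m=k/2$, $\Lambda=H$ and $r=\kappa_{m/100}\lesssim\kappa$. Since $k\rho=\lambda/\kappa$, we get $H\preceq C(\kappa/\lambda)(\Sigma+\lambda)$, that is, $P\preceq C\kappa I$. The exceptional event has probability at most $4e^{-ck}$, and on it we use $P\preceq k^\alpha\kappa I$.

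*The bound on $Q$.* If $k<1$, then $g_1<\rho$ and $TK\preceq\lambda I$. Otherwise fix $v\ge1$ and let $m=100kv$. Apply Lemma A.3 to $Z^\top$ with $W_{ii}=h_i/\kappa_{2m}\wedge1$, $\Lambda=K$ and $r=\rho$. Lemma A.2 gives $m\kappa_{2m}\gtrsim v^{-\alpha}T$. So $TK\preceq Cv^\alpha(AA^\top+\lambda)$ with probability at least $1-4e^{-cv}$. Integrating this tail proves (8).

By (8), $B=K^{1/2}QK^{1/2}$ satisfies $\|B\|\le\Xi/T$ and $\operatorname{tr}B\le\Xi/\kappa$. The trace bound controls $b_i$. Jensen's inequality in (5) then bounds $\mathbb EP_{ii}$ from below. The upper bounds on $P_{ii}$ and $Q_{jj}$ follow from (8) and $P\preceq H$.

Next, $\tilde b_j=g_j\zeta_j^\top P^{[j]}\zeta_j/\lambda$ and $\|\operatorname{tr}P^{[j]}\|_{L^p}\lesssim T$, which controls $\tilde b_j$.

Finally, (7) gives $\|K^{1/2}Q^{(il)}(z)K^{1/2}\|_F\lesssim\Xi/\sqrt{T\kappa}$. Since $u_i,u_l$ are independent of $Q^{(il)}$, Hölder's inequality in (5) bounds $P_{il}(z)$. Sum the squares over $l$, using $\sum_l\bar h_l^2\le T\kappa$. ∎

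### A.2 SGD Excess Risk: Upper Bound

**Lemma A.5.** For all $K,H$, all $i\ne l$ and $z\in\mathcal C$, we have $\mathbb E|P_{il}(z)|^2\le8|z/\lambda|^4\,\mathbb EP_{il}^2$.

*Proof.* Condition on the other columns. Diagonalize $B=K^{1/2}Q^{(il)}K^{1/2}$, and call its positive eigenvalues $\beta_j$. In this basis let $p=\sqrt{h_i}B^{1/2}Z_{\cdot i}$ and $q=\sqrt{h_l}B^{1/2}Z_{\cdot l}$. By the matrix determinant lemma,
$$P_{ii}P^{(i)}_{ll}=h_ih_l/D,\qquad D=\det\big(I_2+[p,q]^\top[p,q]\big).$$
By (5) and (7), it is enough to show that for every complex matrix $O$ with $\|O\|\le1$,
$$\mathbb E[D^{-2}|p^\top Oq|^2]\le\mathbb E[D^{-2}(p^\top q)^2].$$

We have $D^{-2}=\mathbb E_U\exp(-\frac12\|[p,q]U\|_F^2)$, where $U$ is a standard Gaussian $2\times4$ matrix. Fix $U$ and tilt the law of $(p,q)$ by this exponential. The pairs $(p_j,q_j)$ become independent centred Gaussians with covariances
$$\begin{pmatrix}v_j&c_j\\c_j&v_j'\end{pmatrix}=\big(\beta_j^{-1}\operatorname{diag}(h_i,h_l)^{-1}+UU^\top\big)^{-1}.$$
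All the $c_j$ have the same sign, and both $v_j$ and $v'_j$ increase with $\beta_j$. Under the tilted law, Wick's formula gives
$$\mathbb E|p^\top Oq|^2=\Big|\sum_jO_{jj}c_j\Big|^2+\sum_{j,j'}|O_{jj'}|^2v_jv'_{j'}+\sum_{j,j'}O_{jj'}\overline{O_{j'j}}\,c_jc_{j'} .$$
The matrix $(|O_{jj'}|^2)$ is doubly substochastic. The first term is at most $(\sum c_j)^2$, by the common sign. The second is at most $\sum v_jv_j'$, by rearrangement. The third is at most $\sum c_j^2$, by AM–GM. All three bounds are attained at $O=I$. Integrate over $U$. ∎

*Proof of Theorem 4.1(a).* Take $\psi=\psi_t$. By (4), $0\le\Psi_{ii}\le2P_{ii}$. By (6) and Lemma A.5, $\|\Psi_{il}\|_{L^2}\le C\|P_{il}\|_{L^2}$ with $C$ absolute. Apply (3), (4) and Lemma A.1. ∎

### A.3 SGD Excess Risk: Lower Bound

Here $\psi=\psi_t$ and Assumption 3.1 holds. We choose $c_1$, then $c_2$, then $c_3$, each sufficiently small. Let $E_i(u)=(e^{-u\Sigma})_{ii}$. This function is positive and nonincreasing, and $\Psi_{ii}\ge h_iE_i(t)$. From $\frac v{1+v}\le1-e^{-v}\le\frac{2v}{1+v}$ we obtain
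$$\int_0^tE_i(u)\,du\ge\frac t{1+b_i},\qquad E_i(t)\ge1-2b_i. \tag{9}$$
For small $c_1$, Lemma A.4 therefore gives
$$\mathbb EE_l(t)\ge\tfrac12\qquad(l\notin\mathcal I). \tag{10}$$
This remains true after deleting one row and one column.

**Lemma A.6 (Shrinkage of strong features).** For $i\in\mathcal I$, $\ \mathbb E\Psi_{ii}\gtrsim\kappa s/k$.

*Proof.* Let $\Gamma=A^{(i)}A^{(i)\top}$ and $f(u)=a_i^\top e^{-u\Gamma}a_i$. Taking Laplace transforms and using Sherman–Morrison shows that $E_i+f*E_i=1$, where $*$ is convolution on $[0,\infty)$. Differentiate at $t$ and use $E_i'\le0$ to get
$$f(0)E_i(t)\ge\int_0^t|f'(t-u)|E_i(u)\,du .$$
Now $f(0)=f(t)+\int_0^t|f'|$, and $|f'|$ is nonincreasing. Hence
$$f(t)E_i(t)\ge|f'(t)|\int_0^t\big(E_i(u)-E_i(t)\big)du .$$
Since $(1+v)e^{-v}\le2/(1+v)$, we have $f(t)+t|f'(t)|\le2b_i/t$. Together with (9), this gives
$$E_i(t)\ge\frac{t^2\,a_i^\top\Gamma e^{-t\Gamma}a_i}{2(1+b_i)^2}. \tag{11}$$

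To bound the numerator, work in the matrix $A^{(i)}$ and fix $j$ with $g_j\le c_2\rho$. Put
$$\varphi(u)=r_j^\top e^{-u\Sigma}r_j,\qquad\varphi_0(u)=r_j^\top e^{-u\Sigma^{[j]}}r_j,\qquad Y_j=(\Gamma e^{-t\Gamma})_{jj}=\varphi(t).$$
Duhamel's formula gives $\varphi=\varphi_0-\varphi_0*\varphi$. Both functions are nonnegative, so $\varphi_0-\varphi_0*\varphi_0\le\varphi\le\varphi_0$. Moreover,
$$\varphi_0(t)\le\lambda\tilde b_j,\qquad(\varphi_0*\varphi_0)(t)\le2\varphi_0(t/2)\int_0^t\varphi_0\le8\lambda\tilde b_j^2 .$$
By (10) and Lemma A.2, $\mathbb E\varphi_0(t)\ge\frac12g_j\sum_{l\notin\mathcal I}h_l\ge\frac{c_1}{2\alpha}g_jT$. By Lemma A.4, $\lambda\mathbb E\tilde b_j^2\le Cc_2\,g_jT$. For small $c_2$ we conclude that $\mathbb EY_j\asymp\|Y_j\|_{L^2}\asymp g_jT$.

Thus $Y=\sum_{g_j\le c_2\rho}g_jY_j$ satisfies $\mathbb EY\asymp\|Y\|_{L^2}\asymp T\rho^2s$. Given $\Gamma$, the quadratic form in (11) has mean at least $h_iY$. Applying (2) conditionally, and then to $Y$, gives
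$$\Big(\mathbb E\sqrt{a_i^\top\Gamma e^{-t\Gamma}a_i}\Big)^2\gtrsim h_iT\rho^2s .$$
Also $\mathbb E(1+b_i)^2\lesssim h_i^2/\kappa^2$. Cauchy–Schwarz in (11) now yields $h_i\mathbb EE_i(t)\gtrsim t^2\kappa^2T\rho^2s=\kappa s/k$. ∎

**Lemma A.7 (Leakage into weak features).** For $i\in\mathcal I$ and $l\notin\mathcal I$, $\ \mathbb E\Psi_{il}^2\gtrsim h_l^2s/k^2$.

*Proof.* Fix $j$ with $g_j\le c_2\rho$, and write $P^0=P^{[j]}(z)$. Sherman–Morrison gives
$$P(z)=P^0-\frac{g_j}z(1-\vartheta)P^0\zeta_j\zeta_j^\top P^0,\qquad\vartheta=r_j^\top(z+\Sigma)^{-1}r_j,\qquad|\vartheta|\le\sqrt2\,\tilde b_j .$$
Since $P^0$ is independent of $\zeta_j$,
$$-\mathbb E[Z_{ji}Z_{jl}P_{il}(z)]=\frac{g_j}z\Big(\mathbb E[P^0_{ii}P^0_{ll}]+\mathbb E[(P^0_{il})^2]-\mathbb E\big[Z_{ji}Z_{jl}\,\vartheta\,(P^0\zeta_j)_i(P^0\zeta_j)_l\big]\Big).$$
By Lemma A.4 and $\bar h_i\le T$, the last two expectations have total modulus at most $C|z/\lambda|^4\bar h_ih_l(c_1+c_2)$. Here $C$ does not depend on $c_1,c_2$. Their contribution to (6) is at most $Cg_jt\bar h_ih_l(c_1+c_2)$.

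The first expectation contributes $g_jh_ih_l\,\mathbb E(E_i^{[j]}*E_l^{[j]})(u)$. For $u\in[t/2,t]$, monotonicity and (9) bound this from below by
$$\tfrac12g_jt\,h_l\,\mathbb E\big[P^{[j]}_{ii}(1-2b^{[j]}_l)\big]\ge(c-Cc_1)\,g_jt\,\bar h_ih_l .$$
Averaging over $u$, for small $c_1,c_2$ we get $-\mathbb E[Z_{ji}Z_{jl}\Psi_{il}]\gtrsim g_jt\kappa h_l$.

The variables $Z_{ji}Z_{jl}$ are orthonormal as $j$ varies. Bessel's inequality gives $\mathbb E\Psi_{il}^2\gtrsim t^2\kappa^2\rho^2s\,h_l^2=h_l^2s/k^2$. ∎

*Proof of Theorem 4.1(b).* Lemmas A.6 and A.7 give $\mathbb E\|\Psi e_i\|^2\gtrsim\omega\kappa^2$ for $i\in\mathcal I$. By (10), $\mathbb E\|\Psi e_i\|^2\ge h_i^2/4$ otherwise. Now use (3), (4), Lemma A.1, and the estimate $\mathrm{Var}_\lambda\asymp V(\lambda)$ from Appendix B.

For the last statement, let $\rho'=c_2c_3\rho$, and mark the corresponding scales by primes. The hypothesis gives $M'\le c_3M+\rho'S_0(c_2\rho)\le2c_3M$. Hence $\lambda'/\lambda\le2c_3\kappa'/\kappa$. Considering $v\le\lambda$ and $v>\lambda$ separately shows that
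$$\frac{\lambda'}{\lambda'+v}\le3\psi_t(v)+\frac{2\lambda'}{\lambda}\cdot\frac\lambda{\lambda+v}.$$
So for $i\in\mathcal I$ and small $c_3$,
$$3\,\mathbb E\Psi_{ii}\ge\mathbb EP_{ii}(\lambda')-\frac{2\lambda'}\lambda\mathbb EP_{ii}(\lambda)\ge(cc_1-Cc_3)\kappa'\gtrsim\kappa'.$$
Finally $k'\le k/(c_2c_3)$, so $\kappa'\gtrsim\kappa$ by Lemma A.2. ∎

## Appendix B. Excess Risk of Ridge

*Proof of Theorem 4.2.* Lemma A.4 gives $\mathbb E\|Pe_i\|^2\asymp\bar h_i^2$, which settles the bias in (3). By Sherman–Morrison,
$$\mathrm{Var}_\lambda=\sum_j\frac{g_j}{\lambda^2}\,\mathbb E\frac{\|P^{[j]}\zeta_j\|^2}{(1+\tilde b_j)^2}.$$
By (5), Hölder's inequality and Lemma A.4, the expectation is at most $C\frac{\rho^2}{(\rho+g_j)^2}\sum_i\bar h_i^2$.

By Cauchy–Schwarz it is at least $(\mathbb E\|P^{[j]}\zeta_j\|)^2/\mathbb E(1+\tilde b_j)^2$. By (2) and Jensen's inequality,
$$\mathbb E\|P^{[j]}\zeta_j\|\gtrsim\mathbb E\|P^{[j]}\|_F\gtrsim\Big(\sum_i\bar h_i^2\Big)^{1/2}.$$
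Also $\mathbb E(1+\tilde b_j)^2\lesssim(1+g_j/\rho)^2$, so the two bounds match. Since $\rho/\lambda=1/T$, we obtain $\mathrm{Var}_\lambda\asymp V(\lambda)$. ∎

## Appendix C. Proof of the Effect of Graph Structure

Write $S_p=S_p(\rho)$. For $w\ge1$ the definitions give
$$S_0(\rho/w)\le S_0+w^2S_2,\qquad S_1(\rho/w)\ge wS_1-w^2S_2,\qquad S_2(\rho/w)\le w^2S_2. \tag{12}$$

**Lemma C.1.** If $S_1>0$ and $S_0\le bS_1$ with $b\ge1$, then $S_1/\max(S_2,\sqrt{S_2})\le16b\,\Phi$.

*Proof.* Call the left side $R$. We may assume $R\ge16b$. Let $w=4b\max(1,S_2^{-1/2})$. Then $w^2S_2\ge1$ and $wS_1/(w^2S_2)=R/(4b)\ge4$. By (12), $S_0(\rho/w)\le\frac12wS_1$ and $S_1(\rho/w)\ge\frac34wS_1$. So the level $\rho/w$ is admissible in the definition of $\Phi$, and $\Phi\ge\frac38\cdot\frac R{4b}$. ∎

### C.1 Upper Bound in Theorem 4.3

Fix $t,\gamma$ and use the notation of Theorem 4.1(b). Two cases are immediate.

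- If $\mathcal I$ is empty, the SGD risk is $\gtrsim\sum_ih_i\theta_i^{*2}$. This is the limit of the Ridge risk as the penalty tends to infinity.
- If $\sum_{g_j\le c_2\rho}g_j\le c_3M$, Theorems 4.1(b) and 4.2 show that the SGD risk is $\gtrsim\Delta(\theta_{\rm ridge}(\lambda))$.

In the remaining case, $q:=S_1(c_2\rho)\asymp k$ and $S_0(c_2\rho)\lesssim k$. Lemma C.1 gives $k/\max(s,\sqrt s)\lesssim\Phi$. Therefore
$$\omega\gtrsim\frac x{1+x}\,\Phi^{-2}. \tag{13}$$

Let $w=\max\{1,c(\Phi\omega)^{-1/2}\}$. Since $\omega\ge s^2/k^2$ and $s\le q$, a small $c$ ensures $w\le q/s$. We run Ridge with $\lambda'=\lambda/w$ and mark its scales by primes.

From $T'\le T$ we get $\rho'\ge\rho/w$. Hence
$$M\ge M'\ge\sum_{g_j\le c_2\rho}\Big(g_j-\frac{wg_j^2}\rho\Big)=c_2\rho\,(q-c_2ws)\gtrsim M .$$
It follows that $\kappa'=\lambda'/M'\asymp\kappa/w$.

**Bias.** We have $\kappa'^2\lesssim\Phi\,\omega\kappa^2$. So the head bias of Ridge is at most $C\Phi$ times the first term in Theorem 4.1(b). Its tail bias is at most $C$ times the second term.

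**Variance.** In the present case $\sum_jg_j/(g_j+\rho)^2\gtrsim M/\rho^2$. In general $\sum_jg_j/(g_j+\rho')^2\le M'/\rho'^2$. Using (1),
$$V(\lambda)\gtrsim\frac{|\mathcal I|+x}M,\qquad V(\lambda')\lesssim\frac{|\mathcal I|+w^2x}M .$$
By (13), $w^2x\lesssim\Phi(1+x)$. Since $|\mathcal I|\ge1$, we get $V(\lambda')\lesssim\Phi V(\lambda)$.

Thus $\Delta(\theta_{\rm ridge}(\lambda'))\lesssim\Phi\,\Delta(\theta_{\rm sgd}(t,\gamma))$. ∎

### C.2 Lower Bound in Theorem 4.3

First, $\mathrm{Adv}\gtrsim1$. Fix $H,\theta^*$ and take $\sigma$ large. For small $t$ the set $\mathcal I$ is empty, and for all other $t$ the variance is large. So tuned SGD has risk $\gtrsim\sum_ih_i\theta_i^{*2}$, and this sum bounds the risk of tuned Ridge.

Now let $\phi$ be either $\Phi$ or $\operatorname{tr}K/\|K\|_F$. We may assume that $\phi$ exceeds a large constant. Put $\ell=100\log\phi$, and let $\epsilon_0$ be a small absolute constant.

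**Choice of level.**

- If $\phi=\Phi$, take an admissible level with $S_1/(1+S_2)\ge\Phi/2$ and divide it by $w_0=4/\epsilon_0$. Set $\eta=4w_0/\phi$.
- If $\phi=\operatorname{tr}K/\|K\|_F$, take the level $\ell\|K\|_F$. There $S_0=0$, $S_1=\phi/\ell$ and $S_2=\ell^{-2}$. Set $\eta=1/(\ell\phi)$.

Rescale $G$ so that the chosen level is $1$; this does not change $\mathrm{Adv}$. Write $S_p=S_p(1)$ and $q=S_1$. In both cases, using (12) in the first,
$$S_0\le\epsilon_0q,\qquad S_2+\mathbf 1_{\{S_0>0\}}\le\eta q,\qquad\eta\ge\frac1{\ell^2q},\qquad\frac1{\ell\phi}\le\eta\lesssim\frac1\phi. \tag{14}$$
It suffices to prove $\mathrm{Adv}\gtrsim1/(\ell\eta)$.

**The problem.** Let $d=\lceil\ell^2q^2\rceil$ and
$$h_1=1/q,\qquad h_l=h\min(1,d^2/l^2)\ \ (l\ge2),\qquad\theta^*=\sqrt q\,e_1,\qquad\sigma^2=q\eta^2 .$$
Here $h\asymp1/d$ is chosen so that $\sum_{l\ge2}h_l=1$. Assumption 3.1 holds with $\delta=1/4$, because $h_1\le1$ and $h_{2m}\ge h_m/4$ for $m\ge2$.

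**Lemma C.2.** Let $\Pi$ be the spectral projector of $\Sigma$ on $[0,1/8]$. Then $\|\Pi_{11}\|_{L^2}\lesssim\eta$.

*Proof.* Let $a=a_1$ and $\Gamma=A^{(1)}A^{(1)\top}$. Let $F_0$ be the spectral projector of $\Gamma$ on $[0,1/4]$, and let $F_1=\Gamma^+(I-F_0)$. Put
$$m=\Pi_{11},\qquad\nu_0=a^\top(F_0-\tfrac14F_1)a,\qquad\nu_1=a^\top\Gamma F_0a .$$

*Step 1: a deterministic inequality.* Write $\Pi e_1=(m,\xi)$, so that $\|\xi\|^2\le m$. Let $r=A\Pi e_1=ma+A^{(1)}\xi$. Then
$$a^\top r=(\Sigma\Pi)_{11}\le m/8,\qquad a^\top F_0r\ge m\,a^\top F_0a-\sqrt{\nu_1m}.$$
Decompose $\Pi=\sum_v\Pi_v$ over the distinct eigenvalues $v\le1/8$. Put $m_v=(\Pi_v)_{11}$ and $r_v=A\Pi_ve_1$. We have $(\Gamma+aa^\top)r_v=vr_v$ and $a^\top r_v=vm_v$, so $(\Gamma-v)r_v=-vm_va$.

Since $v/(u-v)\le1/(4u)$ for $u>1/4$, it follows that $a^\top(I-F_0)r_v\ge-\frac14m_v\,a^\top F_1a$. Summing over $v$ and combining the three inequalities,
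$$m(\nu_0-\tfrac18)\le\sqrt{\nu_1m}.$$
In particular, $m\le8\nu_1$ whenever $\nu_0\ge1/2$.

*Step 2: the large graph modes.* Split the rows into $+$ (those with $g_j>1$) and $-$ (the rest). With the first feature removed from $Z$ and $H$, put
$$W=Z_+HZ_+^\top,\qquad J=Z_+HZ_-^\top K_-^{1/2},\qquad Y=\|J\|_F^2+\sum_{g_j\le1}g_j\Gamma_{jj}.$$
Then $\mathbb EY\lesssim S_0q/d+S_2\lesssim\eta q$, so $\|Y\|_{L^p}\lesssim\eta q$.

Let $\mathcal E$ be the event $\|W-I\|\le1/2$. A $1/4$-net and Bernstein's inequality give $\mathbb P(\mathcal E^c)\le2\cdot9^{S_0}e^{-cd}\le\phi^{-4}$. For any matrix $F$ with row blocks $F_\pm$,
$$K_+^{-1/2}(\Gamma F)_+=WK_+^{1/2}F_++JF_-. \tag{15}$$
On $\mathcal E$ we use this identity twice.

- Take $F=F_0$. Then $(\Gamma F)_+=F_+\Gamma F$, so the left side has Frobenius norm at most $\frac14\|K_+^{1/2}F_+\|_F$. Hence $\|K_+^{1/2}F_+\|_F\le4\|J\|_F$.
- Take $F=F_1^{1/2}$, which has norm at most $2$. The left side times its transpose is $\preceq W$. Hence $\|K_+^{1/2}F_+\|_F^2\lesssim S_0+Y$ and $\|K_+^{1/2}F_+\|^2\lesssim1+Y$.

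For the $-$ rows use $I-F_0\preceq4\Gamma$, $F_1\preceq16\Gamma$ and $\Gamma F_0\preceq\Gamma$. With $N=K^{1/2}(F_0-\frac14F_1)K^{1/2}$, we obtain on $\mathcal E$
$$\operatorname{tr}N\ge q-C(S_0+Y),\qquad\|N\|_F^2\lesssim(1+Y)(q+Y),\qquad\operatorname{tr}(K\Gamma F_0)\lesssim Y .$$
The middle bound is the product of bounds on the operator and trace norms of $N$.

*Step 3: averaging over $a$.* The vector $a=q^{-1/2}K^{1/2}Z_{\cdot1}$ is independent of the other columns. Therefore $\|\nu_1\mathbf 1_{\mathcal E}\|_{L^2}\lesssim\eta$, and by (14),
$$\big\|(\nu_0-q^{-1}\operatorname{tr}N)\mathbf 1_{\mathcal E}\big\|_{L^{16}}\lesssim(1/q+\eta)^{1/2}\lesssim\phi^{-1/4}.$$
For small $\epsilon_0$, Markov's inequality, applied to this variable and to $Y/q$, shows that $\nu_0\ge1/2$ outside an event of probability $O(\phi^{-4})$. Since $m\le1$, Step 1 gives $\|m\|_{L^2}\lesssim\eta+\phi^{-2}\lesssim\eta$. ∎

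**Risk of Ridge.** Let $w_*=\sqrt{\ell/\eta}$, and consider $\rho=1/w$ with $1\le w\le w_*$. By (14),
$$q/2\le q-wS_2\le\sum_{g_j\le\rho}g_j\le M\le2q .$$
So $k\asymp wq$. Since $w_*\le\ell^{3/2}\sqrt q$, we also have $1/k\ge h$. Thus $T(1/k)\ge1$, which forces $\kappa\ge1/k$. It follows that $1\le T\le2$, $\kappa\asymp1/(wq)$ and $1/w\le\lambda\le2/w$. Theorem 4.2 and its proof give
$$\text{bias}\asymp w^{-2},\qquad\sigma^2\mathrm{Var}_\lambda\asymp q\eta^2(\kappa^2+1/d)\,w^2q\asymp\eta^2(1+w^2/\ell^2). \tag{16}$$
At $w=w_*$ both terms are $\gtrsim\eta/\ell$. The bias expression in Theorem 4.2 is nondecreasing in $\lambda$, and $\mathrm{Var}_\lambda$ is nonincreasing. So Ridge has risk $\gtrsim\eta/\ell$ for every $\lambda>0$.

**Risk of SGD.** Take $t=\ell$ and $R=\psi_t(\Sigma)$. Then $R_{11}\le\Pi_{11}+e^{-\ell/16}$, so $\|R_{11}\|_{L^2}\lesssim\eta$ by Lemma C.2. Since $R^2\preceq R$, the bias is
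$$q\sum_lh_l\,\mathbb ER_{1l}^2\le\mathbb ER_{11}^2+qh\,\mathbb ER_{11}\lesssim\eta^2+\frac\eta{\ell^2q}\lesssim\eta^2 .$$
By (4), monotonicity of $\mathrm{Var}_\lambda$, and (16) at $w=2\ell$, the variance term is also $\lesssim\eta^2$. By Lemma A.1, tuned SGD has risk $\lesssim\eta^2$.

Hence $\mathrm{Adv}\gtrsim1/(\ell\eta)$, which completes the proof of Theorem 4.3. ∎

### C.3 Power-law and Regular Graphs

*Proof of Corollary 4.4.* Cauchy–Schwarz gives $S_1^2\le nS_2$. So $S_1/(1+S_2)\le\min(\sqrt n,\,n/S_1)$, and $\Phi\le\sqrt n$ for every graph.

(a) Normalize $g_1=1$. Direct summation gives $\operatorname{tr}K/\|K\|_F\asymp f_\beta(n)$. It remains to show $\Phi\lesssim f_\beta(n)$ for $\beta\ge1/4$. Fix an admissible level and let $m=S_0$.

- If $m=0$, the ratio is at most $S_1/\sqrt{S_2}=\operatorname{tr}K/\|K\|_F$.
- If $m\ge n/(4C_0)$, it is at most $n/S_1\le4C_0$.
- Otherwise $\rho\asymp m^{-2\beta}$. Then $S_1\lesssim\sum_{m<j\le n}(m/j)^{2\beta}$ and $S_2\gtrsim\sum_{m<j\le n/C_0}(m/j)^{4\beta}$. Comparison with integrals gives $S_1/S_2\lesssim f_\beta(n/m)\lesssim f_\beta(n)$.

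(b), (d) Use $\operatorname{tr}K/\|K\|_F\ge\sqrt{\operatorname{tr}K/g_1}$. A $D$-regular Laplacian has $\operatorname{tr}K\ge nD^2$ and $g_1\le4D^2$. The normalized adjacency matrix has $g_1=1$ and $\operatorname{tr}K\ge\sum_v(d_v+1)^{-2}\ge n/(\bar d+1)^2$.

(c) The Laplacian is at most twice the degree matrix, so $\mu_j\le2d_j$. If the chromatic number is $\chi$, the $\chi j$ vertices of largest degree contain an independent set of size $j$. The corresponding principal submatrix is diagonal. Interlacing gives $\mu_j\ge d_{\chi j}$ for $j\le n/\chi$. ∎

*Proof of Corollary 4.5.* For $g_n\le\rho\le g_1$ we have $\rho\asymp nk^{-2\beta}$ and $\kappa\asymp k^{-a}$. Also $\sum_i\bar h_i^2/T^2\asymp1/k$ and $\sum_jg_j/(g_j+\rho)^2\asymp k/\rho$. By Theorem 4.2, the Ridge risk is of order
$$k^{-2a}+k^{2\beta}/n .$$
The terms balance at $k\asymp n^{1/(2a+2\beta)}$. The monotonicity used after (16) rules out a better order at any other $\lambda$. Theorem 4.1(a) and Corollary 4.4(a) transfer the rate to SGD. ∎

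## Appendix D. Stacking GNN Layers

*Proof of Proposition 4.6.* The singular values of $G^L$ are $\mu_j^L$. So $G^L$ has decay $L\beta$, and Corollary 4.4(a) applies.

For the second claim, take $L$ so large that distinct positive eigenvalues of $G^{2L}$ differ by a factor of at least $n$. Fix $\rho$ with $S_1>0$. Let $g$ be the largest eigenvalue not exceeding $\rho$, and let $r'\le r$ be its multiplicity. Then $S_1\le(r'+1)g/\rho$ and $S_2\ge r'(g/\rho)^2$. Therefore
$$\frac{S_1}{1+S_2}\le\frac{S_1}{2\sqrt{S_2}}\le\sqrt r ,$$
and Theorem 4.3 gives the result. ∎
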